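# Sublogarithmic-Round Community Detection with Near-Linear Memory, and a Staircase of Thresholds for Path Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rounds, total space and signal strength trade off when communities are recovered in the Massively Parallel Computation (MPC) model. The input is a two-community stochastic block model on $n$ vertices, with known constant average degree $d$ and edge correlation $\theta$. Weak recovery is possible exactly when $d\theta^2>1$, and the standard iterative algorithms take $\Theta(\log n)$ iterations.

For every fixed $j\ge2$, we show that if $d\theta^{2^j}>1$, then $O(\log^{1/j}n)$ rounds suffice, with $n^\delta$ memory per machine and $\tilde O(n)$ total space. With total space $\tilde O(nK)$, where $\log n\le K\le n^{o(1)}$, the bound becomes $O((\log n/\log K)^{1/j}+\log\log n)$.

We prove that this trade-off is exact in a restricted model, whenever $j\ge1$ and $d\theta^{2^j}>1>d\theta^{2^{j+1}}$. In that model, paths are joined according to a schedule that does not depend on the graph. The estimate is a weighted sum over self-avoiding paths, judged by its correlation with the truth. In the same model, at logarithmic degree and near-linear memory, $\mathrm{poly}(\log\log n)$ rounds do not suffice. We prove no lower bound for general MPC algorithms.

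## 1 Introduction

The stochastic block model (SBM) is the standard benchmark for graph clustering [Abb18]. We consider its symmetric two-community form, $\mathrm{SBM}(n,d,\theta)$, with $d>1$ and $0<\theta<1$. Each of $n$ vertices gets an independent uniform label $\sigma_v\in\{\pm1\}$. Given the labels, each pair $uv$ is an edge independently with probability
$$p_{uv}=\bar p\,(1+\theta\sigma_u\sigma_v),\qquad \bar p=d/n .$$
An algorithm achieves *weak recovery* if its output $\hat\sigma\in\{\pm1\}^n$ satisfies $|\sum_v\hat\sigma_v\sigma_v|=\Omega(n)$ with high probability. For constant $d$ and $\theta$, this is possible exactly above the Kesten–Stigum threshold $\lambda:=d\theta^2>1$ [MNS15, Mas14, MNS18].

In the MPC model [KSV10, GSZ11, BKS13], the edges are spread over machines with $s$ words of memory each, and the machines communicate in rounds. One wants few rounds, small $s$, and total space close to the input size.

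Li, Peng and Zhu [LPZ23] asked what trade-offs are possible between these resources and the SBM parameters. For two communities, their power iteration recovers the labels exactly in $O(r\log_s n)$ rounds and near-linear total space, provided that $\lambda\ge n^{1/(r-1)}\,\mathrm{polylog}\,n$. When $\lambda$ is polylogarithmic, $r$ is nearly logarithmic. At constant degree, linearized belief propagation also takes logarithmically many iterations [AS18].

The generic way to shorten such an iteration is graph exponentiation [LW10]. Each vertex collects its $K$ nearest vertices and then simulates about $\log K$ iterations at once. With near-linear total space this saves only a factor of $\log\log n$. We ask *how many rounds can be saved without paying in total space, and how the answer depends on the signal.*

### 1.1 Our Results

"With high probability" (w.h.p.) means with probability $1-o(1)$, and $\tilde O$ hides powers of $\log n$.

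**Theorem 1.1.** *Fix $d,\theta$ and an integer $j\ge2$ with $d\theta^{2^j}>1$. Let $\log n\le K\le n^{o(1)}$ and $s\ge\log^2n$. There is an MPC algorithm that, given $d$ and $\theta$, achieves weak recovery in $\mathrm{SBM}(n,d,\theta)$ with local memory $s$ and total space $\tilde O(nK)$. Its number of rounds is*
$$O\Big(\Big(\big(\tfrac{\log n}{\log K}\big)^{1/j}+\log\log n\Big)\log_s n\Big).$$

Take $s=n^\delta$ and near-linear total space. Then $O(\log^{1/2}n)$ rounds suffice when $d\theta^4>1$, $O(\log^{1/3}n)$ rounds suffice when $d\theta^8>1$, and so on. We know of no earlier bound of the form $\log^{1-\Omega(1)}n$ in this setting.

These conditions are sharp for the following model of algorithms built from sparse matrix products. A *path* is a sequence of at least two distinct vertices. It is *present* if consecutive vertices are adjacent in the graph. Let $A$ be the adjacency matrix, and put $\chi_P=\prod_{e\in P}(A_e-\bar p)$.

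**Definition 1.2.** An *$R$-round schedule*, where $R\ge2$, is a sequence of sets of paths $\mathcal P_0\subseteq\dots\subseteq\mathcal P_R$, fixed before the graph is drawn. The set $\mathcal P_0$ consists of all paths of length one. Every path in $\mathcal P_i\setminus\mathcal P_{i-1}$ is a concatenation of two paths in $\mathcal P_{i-1}$.

The *memory* of the schedule is the expected number of ordered pairs joined by a present path of $\mathcal P_R$.

Let $\mathcal Q(u,v)$ be the set of $u$–$v$ paths that are concatenations of at most $R$ members of $\mathcal P_R$. A *path estimator* for $u\ne v$ is a polynomial
$$f=\sum_{P\in\mathcal Q(u,v)}c_P\chi_P+f_0 .$$
Here the $c_P$ are arbitrary reals, and $f_0$ is any polynomial in $A$ none of whose monomials connects $u$ to $v$. The *correlation* of $f$ is $|\mathbb E f\sigma_u\sigma_v|/(\mathbb Ef^2)^{1/2}$.

Thus the algorithm spends $R$ rounds building shortcuts and $R$ rounds passing linear messages along them. All paths with the same ends share one unit of memory. Centering is free, and a different centering changes only $f_0$.

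**Theorem 1.3.** *Fix $d,\theta$ and $j\ge1$ with $d\theta^{2^j}>1>d\theta^{2^{j+1}}$, and let $\log n\le K\le n^{o(1)}$. The least $R$ for which an $R$-round schedule of memory $\tilde O(nK)$ has a path estimator of correlation $\Omega(1)$ is*
$$\Theta\Big(\big(\tfrac{\log n}{\log K}\big)^{1/j}+\log\log n\Big).$$

In this model the Kesten–Stigum threshold is the first of infinitely many, and the exponent of the round complexity drops at each one. Between the first two, plain graph exponentiation is optimal. The lower bound also applies in the regime of exact recovery.

**Theorem 1.4.** *Let $d=\Theta(\log n)$ and fix $\theta\in(0,1)$. A schedule of memory $\tilde O(n)$ that has a path estimator of correlation $\Omega(1)$ needs at least $(\log n)^{(1-o(1))/\log_2\log\log n}$ rounds. This exceeds every fixed power of $\log\log n$.*

The algorithm of Theorem 1.1 discards overlapping neighborhoods, so it is not literally a path estimator. For this reason Theorem 1.3 has its own matching construction. Section 5.3 gives a lower bound of the same form for arbitrary nonlinear estimators, in a local version of the problem with revealed labels.

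### 1.2 Our Techniques

A path of length $\ell$ contributes $\theta^{2\ell}$ to the signal-to-noise ratio, and about $d^\ell$ such paths leave a vertex. Power iteration uses all of them, which is why it needs $d\theta^2>1$.

Now sample a $d^{-h}$ fraction of the vertices as *hubs*. The paths of length $2h$ between hubs fit in linear space, and they can be found in $h$ rounds by growing from both ends. Each hub has about $d^h$ of them. An iteration on these shortcuts advances $2h$ steps per round, but its growth rate per step is $\sqrt d$ instead of $d$. It still amplifies the signal if $\sqrt d\,\theta^2>1$.

Repeating the construction takes another square root each time. We describe all the levels as one power iteration through layers of varying density. Its analysis is then a scalar recursion that does not depend on the order of the multiplications.

The lower bound shows that each square root is forced. Consider the matrix of expected numbers of stored paths. The memory bounds the sum of its entries, so its norm is controlled by the square root of its largest entry. Every stored path splits into at most $2R$ stored pieces whose first and last are single edges. Hence a bound on the norms gives a new bound on the largest entry. Alternating these two observations yields the staircase.

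### 1.3 Related Work

Cohen-Addad, Mallmann-Trenn and Saulpic [CMS22] gave constant-round MPC algorithms for the SBM with polynomially large signal, and [LPZ23] widened the range of parameters. Wang, Zhou and So [WZS20] reach the exact recovery threshold with $O(\log n/\log\log n)$ iterations.

Well-connected components [ASW19] and short random walks [ŁMOS20] can be computed in $O(\log\log n)$ rounds. In our setting, however, the graph has a single giant component, and a walk forgets its label in constantly many steps. Clustering oracles [GKL+21] tolerate a small constant fraction of crossing edges, but their bounds for labeling all vertices carry a polynomial overhead.

Several of our ingredients are borrowed.

- Counting edges between spheres is due to Abbe and Sandon [AS15], and iterating a centered matrix in MPC follows [LPZ23].
- Random hubs go back to Ullman and Yannakakis [UY91]. The MPC spanners of [BDG+21] similarly lose a constant factor at each level of contraction.
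- Self-avoiding path sums and their second moments come from [Mas14, HS17].
- Correlation bounds for polynomial estimators were developed in [SW22], and Lemma 5.1 is a simple case of the method of [SW25].
- Our schedules are in the spirit of the tuple-based MPC model [BKS13]. See [RVW18] for the obstacles to unrestricted lower bounds.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and $n$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean and operator norms, and $E(S,S')$ for the number of edges between disjoint sets $S,S'$. In Sections 2–4, $d$ and $\theta$ are fixed.

**The MPC model.** A word has $O(\log n)$ bits, and the parameters are given as rationals of $O(1)$ words. In each round a machine sends and receives at most $s$ words. A *step* is a constant number of sorting, prefix-sum and copying operations. It takes $O(\log_sn)$ rounds and space linear in its input and output [Goo99, GSZ11, ASS+18]. Our records have $O(\log n)$ words, which does not affect this bound because $s\ge\log^2n$.

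**The broadcast tree.** In the tree $\mathcal T(d')$, the root has a uniform label and every vertex has $\mathrm{Poisson}(d')$ children. Each child independently keeps its parent's label with probability $(1+\theta)/2$. We use the following form of the standard coupling [MNS15].

**Lemma 2.1.** *Fix $0<c\le1/3$ and let $r=o(\log n)$. Let $W$ be a set of at least $n/2$ vertices whose labels are fixed and satisfy $|\sum_{v\in W}\sigma_v|\le n^{1-c}$. Draw the edges inside $W$ as in the SBM. Give the vertices independent marks, independent of the edges, whose law depends only on the label.*

*Let $\varphi\in[-1,1]$ be a function of the labeled, marked radius-$r$ neighborhood of a vertex. With probability at least $1-n^{-c/20}$, the average of $\varphi$ over $W$ is within $n^{-c/20}$ of its expectation at the root of $\mathcal T(\bar p|W|)$.*

*Proof.* Run breadth-first search to depth $r$ from two independent uniform vertices. The expected number of vertices seen is $O((2d)^r)=n^{o(1)}$. So at most $n^{c/4}$ are seen, except with probability $n^{-c/4+o(1)}$.

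Up to that point, each root label and each binomial count of new neighbors with a given label is within $O(n^{-c})$ in total variation of its counterpart in the tree. The searches meet or find an extra edge with probability $O(n^{c/2-1})$. The two neighborhoods are therefore within $n^{-c/5}$ of two independent trees.

It follows that the mean square deviation of the average is at most $4n^{-c/5}$. Markov's inequality finishes the proof. ∎

## 3 Implementing Basic Operations in the $s$-space MPC Model

Let $\kappa$ be the largest power of two with $(2d)^{2\kappa}\le K$, so that $\kappa=\Theta(\log K)$.

**Product.** Two sparse matrices are multiplied in one step: sort by the shared index, form the elementary products, and add. The space is proportional to the number of nonzeros plus the number of elementary products.

We also store matrices in the form $C+FD^\top$, where $C$ is sparse and $F,D$ have $O(\log n)$ columns. Such matrices are multiplied by the identity
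$$(C+FD^\top)(C'+F'D'^\top)=CC'+(CF')D'^\top+F\big(D^\top C'+(D^\top F')D'^\top\big).\tag{1}$$
This takes $O(1)$ steps, and the numbers of columns add. Apart from forming $CC'$, it uses space $\tilde O(n+\mathrm{nnz}(C)+\mathrm{nnz}(C'))$.

**NearestHubs.** Given a set of hubs and an integer $b$, every vertex must learn its two nearest hubs within distance $b\kappa$, if they exist, and their distances. Ties are broken by identifier.

**WalkSum.** Given an induced subgraph, numbers $\xi_w$ and an integer $b$, every vertex must learn the sum of $\xi$ over the endpoints of its non-backtracking walks of length $b\kappa+1$.

**Lemma 3.1.** *W.h.p., NearestHubs and WalkSum take $O(b+\log\kappa)$ steps and $\tilde O(nK)$ records.*

*Proof.* Let $B_v$ be the ball of radius $\kappa$ around $v$. Comparison with a $\mathrm{Bin}(n,2\bar p)$ branching process gives $\mathbb E|B_v|^2=O(K)$. So w.h.p. $\sum_v|B_v|^2\le nK\log n$, and all degrees are at most $\log n$.

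Repeated squaring then computes, within the space bound, all distances up to $\kappa$ and the $\kappa$-th power of the non-backtracking matrix on directed edges. WalkSum multiplies a vector by this power $b$ times.

For NearestHubs, each vertex repeats the following $b$ times: read the lists of the vertices in its ball, add the distances, and keep the two best distinct hubs. This is correct because a hub that is among the best two for $v$ is also among the best two for every vertex on a shortest path from that hub to $v$. ∎

## 4 The Algorithm Based on Thinned Power Iterations

We first describe and analyze a sequential algorithm. We then show how to order its multiplications in the MPC model.

### 4.1 A Sequential Algorithm

Let $t$ be the least odd integer that is at least $(\log n/\log K)^{1/j}$. Put
$$h=t\kappa,\qquad g=d^h,\qquad J=j-2,\qquad T=t^J .$$
Define $\eta$ by $\theta^4=d^{-\eta}$. The assumption $d\theta^{2^j}>1$ says that $\gamma:=(2^{-J}-\eta)/2$ is positive. Let $L$ be the least multiple of $T$ with $g^{\gamma L}\ge n^2$.

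Since $t\to\infty$, $t^j\kappa=\Theta(\log n)$ and $\kappa=\Omega(\log\log n)$, we have
$$\log n=g^{o(1)},\qquad g^T=n^{o(1)},\qquad L=\Theta(tT)=o(\log n).\tag{2}$$

The *level* of a positive integer $i$ is the largest $a\le J$ such that $t^a$ divides $i$. Define
$$e_a=\Big(\frac{t+1}2\Big)^a,\qquad \Phi(b)=\sum_{i=1}^b\big(2-e_{\mathrm{level}(i)}\big).$$
Set $e(i)=e_{\mathrm{level}(i)}$ for $0<i<L$, and $e(0)=e(L)=1$. For $a\le J$, an *$a$-block* is an interval $[x,x+t^a]$ such that $t^a$ divides $x$.

**Lemma 4.1.**

1. *For $0\le b'\le b$, we have $\Phi(b)\ge2^{-J}b$ and $\Phi(b)-\Phi(b')\ge2^{-J}(b-b')-2T$.*
2. *Consider an $a$-block inside $[1,L-1]$. Let $[x,y]$ be this block or, if $a\ge1$, the union of its first $c$ or last $c$ $(a-1)$-blocks, where $c\le(t+1)/2$. Then $\sum_{i=x}^ye(i)\ge2(y-x)$.*

*Proof.* We claim that $2-e_{\mathrm{level}(i)}$ sums to $2e_a-2$ over the interior of an $a$-block. This holds for $a=0$. If it holds for $a-1$, then the sum over the interior of the union of $c$ consecutive $(a-1)$-blocks of an $a$-block is
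$$c(2e_{a-1}-2)+(c-1)(2-e_{a-1})=(c+1)e_{a-1}-2.\tag{3}$$
Taking $c=t$ proves the claim.

Write $b=\sum_{a\le J}c_at^a$ with $0\le c_a<t$ for $a<J$. Cut $[0,b]$ into $c_a$ $a$-blocks for each $a$, largest first. The right end of each such $a$-block has level exactly $a$, so $\Phi(b)=\sum_ac_ae_a$. Since $2^{-J}t^a\le e_a\le t^a$, we get $\Phi(b)\ge2^{-J}b$ and $|\Phi(b)-be_J/T|\le T$. Part 1 follows.

Part 2 is immediate for $a=0$. For $a\ge1$, equation (3) gives
$$2(y-x)-\sum_{i=x}^ye(i)=(c+1)e_{a-1}-e(x)-e(y).$$
For the whole block this is at most $(t+1)e_{a-1}-2e_a=0$. In the other cases it is at most $ce_{a-1}-e_a\le0$. ∎

Let $\Lambda=\lceil\lambda/(\lambda-1)\rceil+2$. Let $h'=C_0h+1$, where $C_0$ is a fixed integer with $\lambda^{C_0}\ge d^2$.

> **Algorithm 1: ThinnedIteration**
>
> 1. Form disjoint layers $H_0,\dots,H_L$. Each vertex independently joins $H_i$ with probability $\rho_i=g^{-e(i)}/\log^3n$, and joins no layer with the remaining probability. The vertices in the layers are the *hubs*.
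> 2. For each hub $x$, let $S_x$ be the set of vertices at distance exactly $h$ from $x$ and at distance more than $h$ from every other hub. If $|S_x|>g\log n$, reset $S_x=\emptyset$. Let $W$ be the set of vertices at distance more than $h$ from all hubs.
> 3. For $x\in H_{i-1}$ and $y\in H_i$, put $E_i(x,y)=E(S_x,S_y)$ and $Y_i(x,y)=E_i(x,y)-\bar p|S_x||S_y|$. Draw a uniform row vector $z_0\in\{\pm1\}^{H_0}$ and compute $z_L=z_0Y_1\cdots Y_L$.
> 4. For $w\in W$, put $\xi_w=\sum_{y\in H_L}z_L(y)\big(E(S_y,\{w\})-\bar p|S_y|\big)$. For $v\in W$, let $Z_v$ be the sum of $\xi$ over the endpoints of the non-backtracking walks of length $h'$ from $v$ in $G[W]$.
> 5. Let $\tau$ be the $\lceil|W|/(8\Lambda)\rceil$-th largest $|Z_v|$, rounded up to a power of two. For $v\in W$, output an independent sign with mean $\mathrm{clip}(Z_v/(\Lambda\tau))$, where clip truncates to $[-1,1]$. Output $+1$ at the other vertices, and everywhere if that order statistic is zero.

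**Theorem 4.2.** *Under the assumptions of Theorem 1.1, ThinnedIteration satisfies $|\sum_v\hat\sigma_v\sigma_v|\ge n/(17\Lambda^2)$ w.h.p.*

#### 4.1.1 Analysis of ThinnedIteration

Write $M_x=\sum_{v\in S_x}\sigma_v$, $n_i=|H_i|$ and $m_i=\sum_{x\in H_i}M_x^2$.

**Lemma 4.3.** *W.h.p., for all $i$,*
$$n\rho_i/2\le n_i\le2n\rho_i,\qquad m_i\ge n\rho_i\theta^{2h}g^2/2 .$$
*Moreover, w.h.p. $|W|=(1-o(1))n$ and $|\sum_{w\in W}\sigma_w|\le n^{1-1/60}$.*

*Proof.* We first compute on $\mathcal T(d)$. A vertex is a hub with probability $\rho\le1/(g\log^2n)$. The size of generation $h$ has mean $g$ and second moment $O(g^2)$.

Suppose the root $x$ is a hub. Seen from a vertex of generation $h$, the Poisson tree is a path to the root with an independent tree attached at each vertex. The expected number of vertices within distance $h$ of that vertex is therefore $\sum_{i\le h}\sum_{l\le h-i}d^l=O(g)$. So other hubs remove $O(\rho g^2)=o(g)$ vertices from $S_x$ in expectation. The reset removes $O(g/\log n)$ in expectation. Hence $\mathbb E|S_x|=(1-o(1))g$.

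The set $S_x$ does not depend on the labels, so $\mathbb E\,\sigma_xM_x=\theta^h\,\mathbb E|S_x|$. It follows that $\mathbb EM_x^2\ge(1-o(1))\theta^{2h}g^2$.

Without conditioning, the root lies in $W$ with probability $1-O(\rho g)=1-o(1)$, independently of its label.

In the SBM, $|\sum_v\sigma_v|\le n^{2/3}$ w.h.p. Apply Lemma 2.1 to the whole vertex set, with $c=1/3$ and $r=2h$, and to the functions
$$1_{x\in H_i},\qquad 1_{x\in H_i}M_x^2/(g\log n)^2,\qquad 1_{x\in W},\qquad \sigma_x1_{x\in W}.$$
By (2), the first two have expectation $n^{-o(1)}$, which dominates the error $n^{-1/60}$. A union bound over the $O(L)$ functions completes the proof. ∎

From now on we condition on the labels, the layers, and all pairs with an endpoint at distance less than $h$ from a hub. These determine the sets $S_x$ and $W$, and we assume that they satisfy Lemma 4.3.

A breadth-first search from the hubs reveals exactly these pairs. So all pairs inside $W\cup\bigcup_xS_x$ remain independent, with their original probabilities. The sets $S_x$ are disjoint. Thus all entries of $Y_1,\dots,Y_L$ are independent, and
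$$\mathbb EY_i(x,y)=\theta\bar pM_xM_y,\qquad \mathrm{Var}\,Y_i(x,y)\le\nu:=2\bar pg^2\log^2n.\tag{4}$$

Put $z_i=z_{i-1}Y_i$ and define
$$\alpha_i=\sum_{x\in H_i}z_i(x)M_x,\qquad b_i=\frac{m_i\|z_i\|^2}{\alpha_i^2}.$$
So $1/b_i$ is the squared cosine between $z_i$ and $(M_x)_{x\in H_i}$.

**Lemma 4.4.** *W.h.p., $b_L\le\log^3n$.*

*Proof.* We have $|M_x|\le n^{o(1)}$ and $m_0\ge n^{1-o(1)}$. By the Berry–Esseen theorem, $b_0\le\beta_0:=n_0\log n$ w.h.p.

Define the gain of multiplication $i$ by
$$\Delta_i=\frac{(\theta\bar p)^2m_{i-1}m_i}{\nu n_i}\ \ge\ \frac{g^{2-\eta-e(i-1)}}{16\log^5n},$$
where the inequality uses Lemma 4.3. Given $z_{i-1}$, equation (4) shows that $\alpha_i$ has mean $\bar\alpha=\theta\bar pm_i\alpha_{i-1}$. It also gives
$$\mathrm{Var}\,\alpha_i\le\bar\alpha^2\frac{b_{i-1}}{n_i\Delta_i},\qquad \mathbb E\,m_i\|z_i\|^2\le\bar\alpha^2\Big(1+\frac{b_{i-1}}{\Delta_i}\Big).$$
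Suppose that $b_{i-1}/\Delta_i\le n_i/\log^2n$. By the inequalities of Chebyshev and Markov, except with probability $5/\log^2n$, we have $|\alpha_i|\ge|\bar\alpha|/2$ and
$$b_i\le4\log^2n\,(1+b_{i-1}/\Delta_i).\tag{5}$$

Put $D_i=2-\eta-\gamma-e(i)$. By (2), $4\log^2n/\Delta_i\le g^{-D_{i-1}}$. Define
$$\beta_i=4\log^2n+\beta_{i-1}g^{-D_{i-1}} .$$
If $\beta_i\le n_i$ for all $i\ge1$, then induction using (5) gives $b_i\le\beta_i$ for all $i$, except with probability $5L/\log^2n+o(1)=o(1)$. It remains to bound
$$\beta_i=\beta_0\,g^{-\sum_{0\le x<i}D_x}+4\log^2n\sum_{a=1}^ig^{-\sum_{a\le x<i}D_x}.\tag{6}$$

By Lemma 4.1(1),
$$\sum_{0\le x<i}D_x\ge\Phi(i)+e(i)-1-(\eta+\gamma)i\ge\gamma i+e(i)-1 .$$
So the first term of (6) is at most $4n_ig^{-\gamma i}\log n\le n_i/2$. The same lemma gives $\sum_{a\le x<i}D_x\ge-2T$ for $a\ge1$. So the second term is $n^{o(1)}\le n_i/2$. This proves $\beta_i\le n_i$.

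For $i=L$, the first term is at most $1$, by the choice of $L$. Since $e(L-x)=e(x)$, for $a\ge1$ we have
$$\sum_{a\le x<L}D_x=\Phi(L-a)-(\eta+\gamma)(L-a)\ge0 .$$
Hence $\beta_L\le1+4L\log^2n\le\log^3n$. ∎

**Proof of Theorem 4.2.** Condition also on $z_0$ and on the pairs between the sets $S_x$, and assume $b_L\le\log^3n$.

The $\xi_w$ are now independent of each other and of $G[W]$, and the law of $\xi_w$ depends only on $\sigma_w$. Its mean is $\mu\sigma_w$, where $\mu=\theta\bar p\alpha_L\ne0$. By Lemma 4.3, $\bar pm_L\ge d\lambda^h/(2\log^3n)$. Therefore
$$\mathrm{Var}\,\xi_w\le2\bar pg\log n\,\|z_L\|^2=\mu^2\,\frac{2gb_L\log n}{\theta^2\bar pm_L}\le\mu^2g .$$

Let $d'=\bar p|W|=d-o(1)$, $\lambda'=d'\theta^2$, and $X_v=Z_v/(\mu(\theta d')^{h'})$. On $\mathcal T(d')$, the sum $U_i$ of the labels in generation $i$ satisfies
$$\mathbb E\,\sigma_{\rm root}U_i=(\theta d')^i,\qquad \mathbb EU_{i+1}^2=(\theta d')^2\,\mathbb EU_i^2+d'^{\,i+1}.$$
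So at the root of the tree,
$$\mathbb E\,\sigma X=1,\qquad \mathbb EX^2\le\sum_{i=0}^{h'}\lambda'^{-i}+g\lambda'^{-h'}\le\Lambda .$$

The Paley–Zygmund inequality gives $\Pr(|X|\ge1/2)\ge1/(4\Lambda)$, and Markov's inequality gives $\Pr(|X|>4\Lambda)\le1/(16\Lambda)$. By Lemma 2.1, w.h.p. the number $B=\Lambda\tau/(|\mu|(\theta d')^{h'})$ lies in $[\Lambda/2,8\Lambda^2]$. Since $\tau$ is a power of two, $B$ then takes one of $O(1)$ values fixed by our conditioning.

For each of these values, the inequality $|\mathrm{clip}(y)-y|\le y^2/4$ gives
$$\mathbb E\,\sigma\,\mathrm{clip}(X/B)\ge\frac1B-\frac{\Lambda}{4B^2}\ge\frac1{16\Lambda^2}.$$
Apply Lemma 2.1 to these $O(1)$ functions, and Hoeffding's inequality to the random signs. The sign of $\mu$ only flips the answer globally, and only $o(n)$ vertices lie outside $W$. The theorem follows. ∎

### 4.2 Implementation in the $s$-space MPC Model

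**Proof of Theorem 1.1.** Correctness is Theorem 4.2. Lines 1 and 5 take $O(1)$ steps. Lines 2 and 4 take $O(t+\log\kappa)$ steps by Lemma 3.1. It remains to compute $z_L$.

For an interval $[x,y]$, write $Y_{[x,y]}=Y_{x+1}\cdots Y_y$, and define $E_{[x,y]}$ in the same way. Each $Y_i$ is $E_i$ plus a matrix of rank one. By (1), we can store $Y_{[x,y]}$ as $E_{[x,y]}$ plus a factored matrix of rank at most $L$.

For $a=1,\dots,J$ in turn, we compute $Y_I$ for all $a$-blocks $I\subseteq[1,L-1]$ in parallel:

- multiply the first $(t+1)/2$ sub-blocks from left to right;
- multiply the remaining sub-blocks from right to left;
- multiply the two results.

This takes $O(t)$ steps per level, and every interval that occurs is covered by Lemma 4.1(2). For such an interval, the expected sum of the entries of $E_{[x,y]}$ is at most
$$(2\bar pg^2\log^2n)^{y-x}\prod_{i=x}^yn_i\ \le\ n\,g^{2(y-x)-\sum_{i=x}^ye(i)}\ \le\ n .$$
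There are at most $L^2$ intervals, so w.h.p. all these sums are at most $n\log^3n$. The matrices have nonnegative integer entries. Hence each sum bounds both the number of nonzeros and the number of elementary products, and the space is $\tilde O(n)$.

The interval $[1,L-1]$ is a union of $O(Jt+L/T)=O(t)$ consecutive blocks. Use $t-1$ blocks of each of the sizes $1,t,\dots,t^{J-1}$ to reach $T$, then $J$-blocks to reach $L-T$, and then the mirror image of the first part. So $z_L$ is obtained from $z_0$ by $O(t)$ vector–matrix products.

All arithmetic is exact. After clearing denominators, each number has $O((L+h')\log n)$ bits, which is $O(\log n)$ words. In total we use $O(t+\log\log n)$ steps and $\tilde O(nK)$ space. ∎

## 5 Tight Bounds for Path Estimators

### 5.1 The Lower Bound

In this subsection $1<d\le\mathrm{polylog}\,n$, and $j$ may depend on $n$. Fix an $R$-round schedule of memory at most $nK$, where $K\ge\log n$. We write $|P|$ for the length of a path. Under independent uniform labels, $P$ is present with probability exactly $\bar p^{|P|}$.

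**Lemma 5.1.** *The squared correlation of any path estimator for $u,v$ is at most*
$$\Sigma(u,v):=\sum_{P\in\mathcal Q(u,v)}\Big(\frac{\theta^2\bar p}{1-2\bar p}\Big)^{|P|}.$$

*Proof.* Consider a monomial of $f_0$ as a graph. Flipping the labels in the component of $u$ preserves the conditional mean of the monomial and negates $\sigma_u\sigma_v$. So $f_0$ contributes nothing, and
$$\mathbb Ef\sigma_u\sigma_v=\sum_Pc_P(\theta\bar p)^{|P|}.$$

Given $\sigma$, expand $f$ in the orthogonal basis $\prod_{e\in F}(A_e-p_e)$. The coefficient at $F=P$ is $c_P$, because no other term of $f$ contains all the edges of $P$. Using $1-p_e\ge1-2\bar p$ and averaging over $\sigma$ gives
$$\mathbb Ef^2\ge\sum_Pc_P^2\big(\bar p(1-2\bar p)\big)^{|P|}.$$
Now apply the Cauchy–Schwarz inequality. ∎

Put
$$\ell_0=\Big\lfloor\frac{\log n}{4\log(2d)}\Big\rfloor,\qquad \Gamma=2Kd^2(\ell_0+1)^2=K^{O(1)}.$$
Call a path *short* if its length is at most $\ell_0$. Let $N_\ell(x,y)$ be the expected number of present $x$–$y$ paths of length $\ell$ in $\mathcal P_R$.

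**Lemma 5.2.** *For $\ell\le\ell_0$, we have $\|N_\ell\|^2\le2nK\max_{x,y}N_\ell(x,y)$.*

*Proof.* Condition on a path $P$ of length $\ell$ being present. A second present path of length $\ell$ with the same ends contains a detour of length at most $\ell$. This detour has both ends on $P$, and no edge or inner vertex on $P$. Such a detour exists with probability at most $(\ell+1)^3(2d)^\ell/n\le1/2$.

So with probability at least $1/2$, $P$ is the only present path of its length between its ends. The entries of $N_\ell$ therefore sum to at most twice the memory. Finally, the operator norm is at most the Frobenius norm. ∎

The next lemma is the source of the staircase.

**Lemma 5.3.** *Let $j\ge1$ and $C_j=\Gamma^{R^{j-1}/2}$.*

1. *For $\ell\le\ell_0$, we have $\|N_\ell\|\le C_j\,d^{\ell/2^j}/(\ell_0+1)$.*
2. *For any $x,y,\ell,m$, consider the $x$–$y$ paths of length $\ell$ that consist of an edge, then at most $m$ short members of $\mathcal P_R$, then an edge. The expected number of them that are present is at most $\frac{d^2}nC_j^m\,d^{\ell/2^j}$.*

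*Proof.* The entries of $N_\ell$ are at most $d^\ell/n$. So Lemma 5.2 gives part 1 for $j=1$.

*Part 1 implies part 2 for the same $j$.* The expected number is at most
$$\sum(N_1N_{\ell_1}\cdots N_{\ell_k}N_1)(x,y),$$
where the sum is over $k\le m$ and lengths $1\le\ell_i\le\ell_0$ that add up to $\ell-2$. The rows and columns of $N_1$ have norm at most $d/\sqrt n$. With $D=C_j/(\ell_0+1)\ge1$, the sum is at most
$$\frac{d^2}nd^{\ell/2^j}\sum_{k\le m}(\ell_0D)^k\le\frac{d^2}nd^{\ell/2^j}(1+\ell_0D)^m\le\frac{d^2}nd^{\ell/2^j}C_j^m .$$

*Part 2 for $j$ implies part 1 for $j+1$.* Take a short path in $\mathcal P_R$ of length at least two, and split it into two members of $\mathcal P_{R-1}$. Split the leftmost piece repeatedly until it is an edge, and do the same on the right. Each side needs at most $R-1$ splits. So the path has the form in part 2, with $m=2R-2$.

The resulting bound on the entries of $N_\ell$ also holds trivially for $\ell=1$. By Lemma 5.2 and $\Gamma\le C_j^2$,
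$$(\ell_0+1)^2\|N_\ell\|^2\le\Gamma\,C_j^{2R-2}d^{\ell/2^j}\le C_{j+1}^2\,d^{\ell/2^j}.$$
Taking square roots completes the induction. ∎

Many long paths can share the same ends, so memory does not directly limit their number. We handle them by cutting them into short pieces.

**Theorem 5.4.** *Fix $\zeta\in(0,1]$. Suppose that $\theta^2d^{1/2^j}\le e^{-\zeta}$ and $R^j\log\Gamma\le\zeta\ell_0/2$. Then for all $u\ne v$,*
$$\Sigma(u,v)=O\big(d^2\,\Gamma^{3R^j/2}/n\big),$$
*and every path estimator has correlation at most $n^{-1/4}$.*

*Proof.* Let $P\in\mathcal Q(u,v)$ have length $\ell\ge2$. Start from its decomposition into at most $R$ members of $\mathcal P_R$. For $i=R,\dots,1$, split every piece in $\mathcal P_i\setminus\mathcal P_{i-1}$ that is not short. There are at most $\ell/\ell_0$ splits for each $i$, and at the end all pieces are short. At most $2R$ further splits make the first and last pieces single edges.

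Lemma 5.3(2) now applies with $m\le R(3+\ell/\ell_0)$. Including the trivial case $\ell=1$, we obtain
$$\Sigma(u,v)\le\frac{d^2}n\,\Gamma^{3R^j/2}\sum_{\ell\ge1}\Big(\frac{\theta^2d^{1/2^j}\,\Gamma^{R^j/(2\ell_0)}}{1-2\bar p}\Big)^{\ell}.$$
The ratio of this series is at most $e^{-\zeta/2}$. Also $\Gamma^{3R^j/2}\le e^{3\ell_0/4}\le n^{0.28}$. So $\Sigma(u,v)\le n^{-1/2}$, and Lemma 5.1 finishes the proof. ∎

**Proof of Theorem 1.4.** Take $j=\lceil\log_2(\log d/\log(1/\theta))\rceil=\log_2\log\log n+O(1)$. Then $\theta^2d^{1/2^j}\le\theta$. We have $\log\Gamma=O(\log\log n)$ and $\ell_0=\Theta(\log n/\log\log n)$. Theorem 5.4 therefore forces $R^j=\Omega(\log n/(\log\log n)^2)$. ∎

### 5.2 A Matching Schedule

**Lemma 5.5.** *Fix $d,\theta$ and $j\ge1$ with $d\theta^{2^j}>1$, and let $\log n\le K\le n^{o(1)}$. For any $u\ne v$, there is a schedule with $O((\log n/\log K)^{1/j}+\log\log n)$ rounds and memory $\tilde O(nK)$ that has a path estimator of correlation at least $1-1/\lambda-o(1)$.*

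*Proof.* First let $j\ge2$. Use the parameters of Section 4.1, and put $\ell=2hL=O(\log n)$. For $0<i<L$, let $H_i'$ contain each vertex independently with probability $g^{-e(i)}$. Call position $2hi$ *checkpoint $i$*.

For a $u$–$v$ path $P=(v_0,\dots,v_\ell)$, define
$$w(P)=\prod_{0<i<L}g^{e(i)}\,1[v_{2hi}\in H_i'],$$
and let $f=\sum_Pw(P)\chi_P$. For $j=1$, use no checkpoints, and let $\ell=O(\log n)$ be a multiple of $\kappa$ with $\lambda^\ell\ge n^2$.

*The schedule.* Build all paths of length at most $\kappa$ in $\log_2\kappa$ rounds. In expectation $O(nK)$ of them are present. For $j=1$ nothing more is needed, since each path of $f$ consists of $\ell/\kappa$ such pieces.

For $j\ge2$, grow the paths of length up to $h$ that start or end in some $H_i'$, adding $\kappa$ edges per round. Join them into paths of length $2h$ between consecutive sets. Then follow the multiplication order of Section 4.2. By Lemma 4.1(2), each of these polylogarithmically many families has at most $n$ present paths in expectation. Every path with $w(P)\ne0$ is a concatenation of $O(t)$ stored paths, where its first and last $2h$ edges are covered by pieces of length $\kappa$.

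*The moments.* Expectations now include the random sets. There are $(1-o(1))n^{\ell-1}$ paths, so
$$\mathbb Ef\sigma_u\sigma_v=(1-o(1))n^{\ell-1}(\theta\bar p)^\ell .$$
Suppose $P$ and $P'$ share $k$ edges. The product of $\sigma_a\sigma_b$ over their unshared edges $ab$ is $1$, and the shared edges form a forest. Hence
$$\mathbb E\chi_P\chi_{P'}=(\theta\bar p)^{2\ell-2k}\big(\bar p(1-\bar p)\big)^k\le(\theta\bar p)^{2\ell}(n/\lambda)^k .$$

For an interval $[x,y]$ of positions, define $\omega[x,y]=\lambda^{-(y-x)}\prod g^{e(i)}$, where the product is over the checkpoints in the interval. Since $\lambda^{2h}=g^{2-\eta}$, Lemma 4.1(1) gives three bounds:

- $\omega[0,x]\le\lambda^{-(x-2hi)}g^{-2\gamma i}$ for $2hi\le x<2h(i+1)$. So $\sum_x\omega[0,x]\le\frac\lambda{\lambda-1}+o(1)$, and by symmetry the same holds for suffixes.
- $\omega[0,\ell]\le n^{-2}$.
- $\omega[x,y]\le g^{2+2T}=n^{o(1)}$ for every interval.

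The three conclusions are immediate when $j=1$.

Fix $P$. The common vertices and edges of $P$ and $P'$ form $c$ disjoint subpaths of $P$, some of which may be single vertices. If $c=1$ then $P'=P$. Otherwise one subpath is a common prefix and another is a common suffix. Given the subpaths, there are then at most $(2\ell)^{c-2}n^{\ell+1-k-c}$ choices of $P'$. Moreover, $\lambda^{-k}\,\mathbb E\,w(P)w(P')$ is at most the product of $\omega$ over the subpaths. Summing gives
$$\frac{\mathbb Ef^2}{n^{2\ell-2}(\theta\bar p)^{2\ell}}\le n\,\omega[0,\ell]+\Big(\frac\lambda{\lambda-1}+o(1)\Big)^2\sum_{c\ge2}\Big(\frac{2\ell^3n^{o(1)}}n\Big)^{c-2}=\Big(\frac\lambda{\lambda-1}\Big)^2+o(1).$$

*Fixing the sets.* By Cauchy–Schwarz, the squared correlation given the sets has mean at least $(1-1/\lambda)^2-o(1)$, and it never exceeds $1$. The memory exceeds $\log n$ times its mean with probability $o(1)$. So some choice of the sets has both required properties. ∎

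**Proof of Theorem 1.3.** The upper bound is Lemma 5.5. For the lower bound, $d\theta^{2^{j+1}}<1$ means that $\theta^2d^{1/2^j}<1$. Theorem 5.4, applied with $K\,\mathrm{polylog}\,n$ in place of $K$, gives $R^j=\Omega(\log n/\log K)$.

In addition, every path in $\mathcal Q(u,v)$ has length at most $R2^R$. So $\Sigma(u,v)\le\frac1n\sum_{\ell\le R2^R}(2\lambda)^\ell$, and Lemma 5.1 gives $R=\Omega(\log\log n)$. ∎

### 5.3 Nonlinear Estimators with Revealed Labels

Suppose that a small fraction of the labels is revealed and must be spread locally along the schedule. The same obstruction then applies to every estimator, including belief propagation.

**Corollary 5.6.** *Fix $d,\theta$ and $j\ge1$ with $d\theta^{2^{j+1}}<1$. There is a constant $c>0$ for which the following holds. Reveal each label independently with probability $\varepsilon$, where $1/n\le\varepsilon=o(1)$. Take a schedule of memory at most $nK$, with $K\ge\log n$ and $R^j\log K\le c\log(1/\varepsilon)$, and let $r=o(\log n)$.*

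*Give a vertex $u$ the whole graph within distance $r$ of it. Also give it the revealed label of every $v$ for which $\mathcal Q(u,v)$ contains a present path of length at most $r$. Then no function of these data guesses $\sigma_u$ with probability more than $1/2+o(1)$.*

*Proof.* By the coupling in Lemma 2.1, we may replace the neighborhood by the broadcast tree at a cost of $o(1)$. The vertex names are independent of the labels. So we may condition on the tree, the names, and the set $U$ of vertices whose labels $u$ receives.

Evans, Kenyon, Peres and Schulman [EKPS00] proved that the laws of $\sigma_U$ given $\sigma_u=+1$ and given $\sigma_u=-1$ have squared total variation distance at most $2\sum_{v\in U}\theta^{2\,\mathrm{dist}(u,v)}$.

The expectation of the sum is at most $\varepsilon\sum_v\Sigma(u,v)$. For small $c$, Theorem 5.4 bounds this by $O(\varepsilon\Gamma^{3R^j/2})=O(\sqrt\varepsilon)=o(1)$. ∎
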